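# Minimax total robustness in nonlinear regression with measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dellaporta, Berrett and Damoulas (2025) bound the excess maximum mean discrepancy (MMD) risk of a Bayesian nonparametric estimator for regression with mismeasured covariates. Their bound contains a misspecification term that does not decrease with the sample size. We show that this term is a real bias of their estimator, and that a correction to the loss removes or damps it. Let $\Delta$ be the total variation distance from the truth to the working model, and let $t$ combine $n^{-1/2}$, the fraction of adversarial outliers and the misspecification of the error law. Under classical error we determine the minimax excess risk over smoothness classes of working models, up to constants, as a function of $\Delta$ and $t$. For errors of smoothness $\beta$ and models of smoothness $s$, it is $t+\Delta^{1-s/\beta}t^{s/\beta}$ if $s<\beta$ and $t$ otherwise. Gaussian errors are also covered. Under Berkson error we give finite-sample bounds and characterize the designs for which the excess risk can be made to vanish uniformly.

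## 1 Introduction

### 1.1 Background and motivation

A regression fitted to noisy covariates rests on several modelling choices: a regression family, a law for the outcome noise, a law for the measurement error (ME) and often a law for the latent covariate. Any of them can be wrong. Chen et al. (2025) use the term *total robustness* for protection against ME and these misspecifications together. They impute the latent covariates from a working model, update Dirichlet processes (DPs) with the imputations, and minimize an MMD. When the prior has negligible weight, their Theorems 1–2 and Propositions 1–2 bound the excess risk by a multiple of

$$
\frac{1+M_n}{\sqrt n}+r_n+\sqrt{1-e^{-\mathrm{KL}_*}}. \tag{1}
$$

Here $M_n\to\infty$, $r_n\to0$ at an unspecified rate, and $\mathrm{KL}_*$ is the Kullback–Leibler divergence of the working model from the truth.

The excess risk is measured against the best member of the regression family, so misspecification need not prevent it from vanishing. Yet the last term of (1) is constant in $n$. In their Section 6, Chen et al. ask for adversarial guarantees and for minimax rates with explicit dependence on the total misspecification. We address this question using three lines of work.

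*Minimum MMD estimation* tolerates outliers and misspecification when the data are observed exactly (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022; Alquier and Gerber, 2024). Dellaporta and Damoulas (2023) brought it to ME models. Vashistha, Phillips, Sarkar and Farahi (2026) compare distributions after convolution with a known error law, and obtain root-$n$ inference for a correct latent model. Vashistha, Sarkar and Farahi (2026) extend this to nonparametric density estimation. Farahi and Vashistha (2026) debias the MMD without an error model, using a subsample in which the latent values are observed.

*Deconvolution of a loss* replaces a function of the latent covariate by a function of its proxy with the same mean (Stefanski, 1989; Nakamura, 1990). Taupin (2001) and Butucea and Taupin (2008) derive rates for correctly specified nonlinear regression with a known error law. Butucea and Comte (2009) and Pensky (2017) treat linear functionals, and Zhu et al. (2022) recover kernel embeddings from noisy variables. The polynomial and logarithmic rates typical of deconvolution (Fan, 1991) reappear in our results when the working model is uninformative.

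*Correcting a working model* by an empirical residual is the principle of augmented estimation (Robins et al., 1994). Delaigle and Hall (2014) use a parametric start in density deconvolution. Closest to us in spirit, Bonhomme and Weidner (2022) derive corrections that minimize worst-case squared error over shrinking neighbourhoods of a reference model. We apply this principle to the whole MMD risk function, in finite samples and for neighbourhoods of any size.

### 1.2 Problem setting

Let $P^0$ be the law of a latent covariate $X\in\mathbb R^d$, a proxy $W\in\mathbb R^d$ and a response $Y\in\mathbb R$. The error $N$ has law $F_N^0$.

- *Classical ME:* $W=X+N$, with $N$ independent of $(X,Y)$. The law of $(X,Y)$ is arbitrary.
- *Berkson ME:* $X=W+N$, with $N$ independent of $W$, and $Y$ independent of $W$ given $X$. The design law $P_W$ is known, and the law of $Y$ given $X$ is arbitrary.

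An adversary sees $n$ independent copies $O_i^0$ of $(W,Y)$ and replaces at most $\varepsilon n$ of them, possibly at random. We observe the result, $O_i=(W_i,Y_i)$. The empirical laws of the two samples are $P_n^0$ and $P_n$.

The *working model* is $Y=g(X,\theta)+E$, with independent noise $E\sim F_E$, error law $F_N$ and, in the classical case, covariate law $P_X$. The parameter lies in a compact subset $\Theta$ of the unit ball of $\mathbb R^p$. Write $P^\theta$ for the resulting law of $(X,W,Y)$. Throughout, $\eta$ and $\Delta$ are numbers such that

$$
\mathrm{TV}(F_N^0,F_N)\le\eta,\qquad \inf_\theta\mathrm{TV}(P^0,P^\theta)\le\Delta,
$$

and we put

$$
t=n^{-1/2}+2\varepsilon+2\eta .
$$

The divergence $\mathrm{KL}_*$ in (1) is $\mathrm{KL}(P^0\|P^{\theta^*})$, where $\theta^*$ is the pseudo-true value for the law of $(W,Y)$. By data processing and the Bretagnolle–Huber inequality, the smallest admissible values satisfy $\eta\le\Delta\le\sqrt{1-e^{-\mathrm{KL}_*}}$. Mistakes in the regression function, the outcome noise or the covariate law enter $\Delta$ but not $t$.

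### 1.3 Main contributions

Theorem 1 extends the generalization bound of Chen et al. to corrected losses and contaminated data. Theorem 2 shows that under classical ME the corrected excess risk tends to zero with $t$, however large $\Delta$ is. One version uses their operator assumption. The other dispenses with it and covers the sigmoid model with Gaussian kernels, for which that assumption fails.

Our main result, Theorem 3, identifies the minimax excess risk jointly in $n$, $\varepsilon$, $\eta$ and $\Delta$, with no logarithmic gap. Theorem 4 treats Berkson ME, and Proposition 2 removes the need to know $\Delta$. Section 4 gives an example in which the excess risk of the original estimator has a positive limit while ours is $O(n^{-1/2})$.

## 2 Methodology

### 2.1 MMD target

Let $k=k_Xk_Y$ be a product kernel with feature maps $\varphi_X$ and $\varphi_Y$. Define

$$
\mu_\theta(x)=\int\varphi_Y(g(x,\theta)+e)\,F_E(de),\qquad \Gamma_\theta(x)=\varphi_X(x)\otimes\mu_\theta(x),
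$$

$$
\psi_\theta(x,y)=\varphi_X(x)\otimes\varphi_Y(y)-\Gamma_\theta(x).
$$

Writing $Pf=\int f\,dP$, the risk used by Chen et al. is

$$
R(\theta)=\mathrm{MMD}_k\big(P^0_{XY},P_X^0P_{g(X,\theta)}\big)=\|P^0\psi_\theta\|.
$$

The excess risk of an estimator $\hat\theta$ is $\mathcal E=\mathbb E R(\hat\theta)-\inf_\theta R(\theta)$. The expectation is over all sources of randomness.

### 2.2 Pseudo-sampling and the DP update

This step is due to Chen et al. Let $\Pi_\theta(\cdot\mid w,y)$ be the working law of $X$ given $(W,Y)$. Let $\Pi_n$ be a data-dependent law on $\Theta$, which for them is the Bayesian posterior. Given the data, draw independently

$$
\tilde X_{ij}\sim\int\Pi_\theta(\cdot\mid O_i)\,\Pi_n(d\theta),\qquad i\le n,\ j\le m .
$$

Given $c\ge0$ and centring laws $Q_i$ for $(X,Y)$, draw independently

$$
P_i\sim\mathrm{DP}\Big(c+m,\ \frac{cQ_i+\sum_j\delta_{(\tilde X_{ij},Y_i)}}{c+m}\Big),
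$$

and set $\hat P=n^{-1}\sum_iP_i$. We also write $P^{\rm prior}=n^{-1}\sum_iQ_i$ and $P^{\rm pseudo}=(nm)^{-1}\sum_{i,j}\delta_{(\tilde X_{ij},Y_i)}$.

### 2.3 The corrected loss

A *correction* is a pair of bounded non-random families $h_\theta(w,y)$ and $r_\theta(x,y)$, with values in the same space as $\psi_\theta$. It defines the estimator

$$
\hat\theta\in\arg\min_\theta\hat R(\theta),\qquad \hat R(\theta)=\|P_nh_\theta+\hat Pr_\theta\|. \tag{2}
$$

The choice $h=0$, $r=\psi$ is Algorithm 1 of Chen et al., without truncation of the DP. Under classical ME we shall instead choose corrections with

$$
\psi_\theta(x,y)=\int h_\theta(x+z,y)\,F_N(dz)+r_\theta(x,y). \tag{3}
$$

The frequencies of $\psi$ that survive the error go into $h$ and are estimated directly from the data. Only the remaining frequencies rely on the imputations.

## 3 Theoretical assessments

### 3.1 Notations and assumptions

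Proofs are in Appendix B. We assume that the suprema below are measurable and that measurable minimizers exist. The Fourier transform of a finite measure $F$ is $\hat F(\xi)=\int e^{i\xi\cdot z}F(dz)$.

For a family of vectors, $\|\cdot\|_\Theta$ denotes the supremum of their norms. We keep this symbol for other index sets. For a bounded family $f=(f_\theta)$ of Hilbert-valued functions, let $[f]$ be the smallest constant such that

$$
\mathbb E\Big\|\sum_ia_i\{f(Z_i)-\mathbb Ef(Z_i)\}\Big\|_\Theta\le[f]\Big(\sum_ia_i^2\Big)^{1/2} \tag{4}
$$

for all finite sequences of real numbers $a_i$ and independent variables $Z_i$. This is a seminorm, and Lemma 1 gives simple bounds on it.

We call $D$ an *accuracy* of $\hat P$ if $\mathbb E\|(\hat P-P^0)f\|_\Theta\le D[f]$ for every family $f$ of functions of $(x,y)$. By Lemma 1(a), $D=2$ is an accuracy for every pseudo-sampler and every prior.

Assumption G1 holds throughout. The others are used only where named.

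- **G1.** The feature maps are measurable, have norm at most one, and take values in separable real or complex Hilbert spaces.
- **G2.** $\mu_\theta(x)=C_\theta\varphi_X(x)$ for linear operators with $\sup_\theta\|C_\theta\|\le\Lambda$.
- **B1.** $|\theta-\theta'|\le L_0\,\mathrm{MMD}_k(P^\theta_{WY},P^{\theta'}_{WY})$ for all $\theta,\theta'$.
- **B2.** $\mathrm{TV}\{\Pi_\theta(\cdot\mid o),\Pi_{\theta'}(\cdot\mid o)\}\le L(o)|\theta-\theta'|$ for all $\theta,\theta',o$, with $\sup_\theta P^\theta L^2\le L_1^2$.

G2 is the operator assumption of Chen et al. Their posterior contraction assumptions A1–A2 involve the unknown truth, whereas B1–B2 concern only the working model.

### 3.2 Generalization bound: both settings

**Theorem 1.** *For a correction $(h,r)$, let $\rho=\|P^0(\psi-h-r)\|_\Theta$. The estimator (2) satisfies*

$$
\begin{aligned}
\mathcal E\le{}&2[h](n^{-1/2}+2\varepsilon)+2\rho+\frac{2[r]}{\sqrt{n(c+m+1)}}\\
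&+\frac{2c}{c+m}\mathbb E\|(P^{\rm prior}-P^0)r\|_\Theta+\frac{2m}{c+m}\mathbb E\|(P^{\rm pseudo}-P^0)r\|_\Theta .
\end{aligned} \tag{5}
$$

*For any accuracy $D$, it also satisfies*

$$
\mathcal E\le2\{[h](n^{-1/2}+2\varepsilon)+\rho+D[r]\}. \tag{6}
$$

*Under classical ME and (3), this gives $\mathcal E\le2\{t[h]+D[r]\}$.*

Under G2 we have $[\psi]\le1+\Lambda$ and

$$
\|(Q-P^0)\psi\|_\Theta\le\mathrm{MMD}_k(Q,P^0_{XY})+\Lambda\,\mathrm{MMD}_{k_X^2}(Q_X,P_X^0).
$$

Hence (5) with $h=0$, $r=\psi$ returns the bound in Theorem 1 of Chen et al. for normalized kernels. With a correction, the imputation error is multiplied by $[r]$, which we can make small.

### 3.3 Pseudo-sampling bound

To obtain an accuracy better than $2$ in the presence of outliers, we impute from the convolutional MMD fit of Vashistha, Phillips, Sarkar and Farahi (2026).

**Proposition 1.** *Assume B1–B2. Let $\Pi_n$ be the point mass at a minimizer $\tilde\theta$ of $\mathrm{MMD}_k(P_n,P^\theta_{WY})$. Under either type of ME, $\hat P$ has accuracy*

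$$
D=\frac1{\sqrt{n(c+m+1)}}+\frac{2c}{c+m}+(2+4L_0L_1)(n^{-1/2}+2\varepsilon+2\Delta).
$$

If $c/(c+m)\le n^{-1/2}$, then $D\lesssim t+\Delta$. At the price of a model-dependent constant, this already removes $M_n$ and $r_n$ from (1) and replaces the divergence by total variation. The next subsection reduces the dependence on $\Delta$ itself.

### 3.4 Corrected bounds: classical ME

Call a bounded continuous function of $x$ *$T$-band-limited* if its distributional Fourier transform is supported in $[-T,T]^d$. For Hilbert-valued functions this is meant coordinatewise.

A *weight* is a nondecreasing function $v:[0,\infty)\to[1,\infty)$ with $v(0)=1$, $v(T)\to\infty$ and $v(T+T')\le v(T)v(T')$. Put

$$
|f|_*=\sup_{\theta,z}\|f_\theta(z)\|+\sup_{\theta\ne\theta',z}\frac{\|f_\theta(z)-f_{\theta'}(z)\|}{|\theta-\theta'|},
\qquad
\|f\|_v=\inf\sum_jv(T_j)|f^j|_* .
$$

The infimum is over expansions $f=\sum_jf^j$ in which $f^j$ is $T_j$-band-limited in $x$. The weight $(1+T)^s$ describes Besov smoothness $B^s_{\infty,1}$ in $x$. The weight $e^{\gamma T}$ covers functions that are bounded and analytic in a wider strip, such as the sigmoid (Appendix C). Smoothness will be required only of the working function $g$.

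An *inversion cost* is a finite nondecreasing function $a\ge1$ with the following property. For each $T\ge0$ there is a complex measure $L_T$, of total variation norm at most $a(T)$, with $\hat L_T\hat F_N=1$ on $[-T,T]^d$. Define

$$
\Omega(D,t)=\sup_{T\ge0}\frac{\min\{D,\ t\,a(T)\}}{v(T)}. \tag{7}
$$

**Theorem 2.** *Consider classical ME, and let $D$ be an accuracy of $\hat P$.*

*(a) Assume G2, and let $k_X(x,x')=\int e^{i\xi\cdot(x-x')}S(d\xi)$ for a probability measure $S$. There is a correction for which*

$$
\mathcal E\le2\sqrt2\,\{I(S)+\Lambda I(S*S)\},\qquad
I(S')^2=\int\min\Big\{D^2,\frac{t^2}{|\hat F_N(\xi)|^2}\Big\}S'(d\xi).
$$

*(b) Let $k_X$ and $k_Y$ be Gaussian, let $\|g\|_v\le M$, and let $a$ be an inversion cost. There is a correction for which*

$$
\mathcal E\le C\,\Omega(D,t),
$$

*where $C$ depends only on $d$, $p$, $v$, $M$ and the bandwidths.*

*In both parts the correction is determined by the working model, the kernels and the threshold $\lambda=D/t$.*

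Both $I$ and $\Omega$ are at most $D$, the order of the uncorrected bound. Moreover $\Omega(2,t)\to0$ as $t\to0$. The bound in (a) also tends to zero if $S$ has a density and $\hat F_N\ne0$ almost everywhere. These conclusions need no assumption on the pseudo-sampler or on the law of $(X,Y)$.

For example, take $F_N=\mathcal N(0,\sigma^2I)$ and a Gaussian $k_X$ of bandwidth $\ell$, so that $S=\mathcal N(0,\ell^{-2}I)$. Since $\min(x,y)\le x^{1-\alpha}y^\alpha$, part (a) gives $\mathcal E\lesssim D^{1-\alpha}t^\alpha$ for every $\alpha\in[0,1]$ with $\alpha<\ell^2/(4\sigma^2)$. When $\ell>2\sigma$, the bound is $O(t)$.

### 3.5 Minimax rates: classical ME

For the lower bound, the error must attenuate high frequencies by the amount that $a$ indicates.

- **N.** $F_N$ has a density that is bounded away from zero on some cube. The function $\hat F_N$ is $C^{2d}$. For some constant $C$ and all $T\ge0$, its partial derivatives of orders $0,\dots,2d$ are bounded by $C/a(T)$ on $[T+1,\infty)^d$.

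Fix Gaussian kernels and $F_N$. Let $\mathcal M$ be the class of working models for which $\|g\|_v\le M$ and B1–B2 hold with $L_0,L_1\le M$. Define

$$
\mathcal R(n,\varepsilon,\eta,\Delta)=\sup_{\mathcal M}\ \inf_{\hat\theta}\ \sup_{P^0,\ \rm adversary}\mathcal E .
$$

The inner supremum is over the classical ME laws and adversaries allowed in Section 1.2. The infimum is over all estimators, possibly randomized.

**Theorem 3 (Minimax excess risk).** *Let $v$ be a weight, let $a$ be an inversion cost satisfying N, and let $M$ be sufficiently large. For all $n\ge1$, $\varepsilon\in[0,1]$ and $0\le\eta\le\Delta\le1$,*

$$
\mathcal R(n,\varepsilon,\eta,\Delta)\asymp t+\Omega(\Delta,t),
$$

*with constants independent of $n,\varepsilon,\eta,\Delta$. The rate is attained by (2), with the sampler of Proposition 1, $c/(c+m)\le n^{-1/2}$ and the correction of Theorem 2(b). The lower bound holds even if the truth is restricted to $Y=g^0(X)+E$ with standard normal $E$.*

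Table 1 evaluates the rate for two families of error laws, which are checked in Appendix C. The first family contains the Laplace law.

| $\hat F_N(\xi)$ | $v(T)=(1+T)^s$ | $v(T)=e^{\gamma T}$ |
|---|---|---|
| $(1+\sigma^2\lvert\xi\rvert^2)^{-\beta/2}$ | $t+\Delta^{1-s/\beta}t^{s/\beta}$ if $s<\beta$; $\ t$ if $s\ge\beta$ | $t$ |
| $e^{-\sigma^2\lvert\xi\rvert^2/2}$ | $t+\Delta(1+H)^{-s/2}$ | $t+\Delta\exp\{-(\gamma/\sigma)\sqrt{2H/d}\}$ |

*Table 1. Minimax excess risk, with $H=\max\{0,\log(\Delta/t)\}$.*

In every entry the risk is of order $t$ when $\Delta\le t$, and it is $o(\Delta)$ as $t/\Delta\to0$. By comparison, (1) is never smaller than the total variation distance from the truth to the working model.

### 3.6 Corrected bounds: Berkson ME

Write $\bar{\mathbb E}$ for expectation under the working law of $(W,X)$. For a bounded measurable $u$ with values in the feature space of $k_X$, put

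$$
e_u(x)=\varphi_X(x)-\bar{\mathbb E}\{u(W)\mid X=x\}.
$$

The design is *boundedly complete* if every bounded real function $\chi$ with $\bar{\mathbb E}\{\chi(X)\mid W\}=0$ satisfies $\chi(X)=0$ almost surely.

**Theorem 4.** *Consider Berkson ME, with $[\Gamma]<\infty$ and an accuracy $D$.*

*(a) For each $u$ and each $b\in[0,1]$ there is a correction for which*

$$
\mathcal E\le2\Big\{(4+[\Gamma]+\|u\|_\infty)\,t+bD+\bar{\mathbb E}\big(\|e_u(X)\|-b\big)_+\Big\}.
$$

*(b) If the design is boundedly complete, the infimum of this bound tends to zero as $t\to0$, uniformly over all laws of $Y$ given $X$.*

*(c) If it is not, and the kernels are Gaussian, there is a two-point regression model whose minimax excess risk over all laws of $Y$ given $X$ is bounded away from zero uniformly in $n$. This holds even when $\varepsilon=\eta=0$.*

By Lemma 1, $[\Gamma]$ is finite under G2. It is also finite when $k_Y$ is Gaussian and $g$ is Lipschitz in $\theta$ uniformly in $x$. The choice $u=0$, $b=1$ gives $\mathcal E\lesssim t+D$. For a Gaussian $k_X$ of bandwidth $\ell$, Appendix C gives better choices in two cases.

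- If $P_W=\mathcal N(0,\sigma_W^2I)$ and $F_N=\mathcal N(0,\sigma^2I)$, then $\mathcal E\lesssim t+D^{1-\alpha}t^\alpha$. This holds for $\alpha\in[0,1]$ with $\alpha<\ell^2/(2\bar\sigma^2)$, where $\bar\sigma^2=\sigma^2(1+\sigma^2/\sigma_W^2)$.
- If $d=1$, $F_N$ is Laplace and the design density satisfies $p_W*F_N\le Cp_W$, then $\mathcal E\lesssim t$.

### 3.7 Adaptation to the level of misspecification

The threshold in Theorem 2 depends on $D$. A comparison rule in the style of Lepski (1990) avoids this. Take $J$ corrections, with losses $\hat R_j$ and known positive numbers $A_j\ge[h^j]$ and $B_j\ge[r^j]$ such that $\rho_j\le2\eta A_j$. Given $\tau>0$, let $\hat D$ be the smallest $s\ge0$ such that

$$
|\hat R_j(\theta)-\hat R_l(\theta)|\le(A_j+A_l)\tau+(B_j+B_l)s\qquad\text{for all }\theta,j,l.
$$

Use the correction $\hat\jmath$ that minimizes $A_j\tau+B_j\hat D$.

**Proposition 2.** *Let $\alpha\in(0,1)$ and $\tau\ge t+\sqrt{2\log(J/\alpha)/n}$. For every accuracy $D$,*

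$$
\mathcal E\le6\min_j\big\{A_j\tau+(1+\sqrt{2\log J})B_jD\big\}+2\alpha .
$$

Apply this with $\alpha=n^{-1/2}$ and thresholds $0,1,2,4,\dots$, stopping at the first that exceeds $2\sqrt n$. Then $J=O(\log n)$. The bounds of Theorem 2 hold up to a factor $O(\sqrt{\log\log n})$, with $n^{-1/2}$ replaced by $\sqrt{(\log n)/n}$. Only a bound on $\varepsilon+\eta$ has to be supplied.

## 4 A synthetic example

The improvement cannot come from a sharper analysis of the original estimator. Take $d=1$, $\Theta=[-1,1]$ with a uniform prior, and $g(x,\theta)=\theta+x$. Let $P_X$, $F_N$ and $F_E$ be standard normal, and let both kernels be Gaussian with bandwidth $\ell>2$. The truth agrees with the model at $\theta=0$, except that $X\sim\mathcal N(b,1)$ for some $0<b\le1$. There are no outliers.

In the feature space $L^2(S)$, the operator $C_\theta$ is multiplication by $e^{i\xi\theta-\xi^2/2}$, so G2 holds with $\Lambda=1$. The working law of $(W,Y)$ is a Gaussian location family, and

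$$
\Pi_\theta(\cdot\mid w,y)=\mathcal N\big((w+y-\theta)/3,\ 1/3\big).
$$

Thus A1–A2 of Chen et al. hold. Since the working mean of $Y$ given $W$ is $\theta+W/2$, we have $\theta^*=b/2$ and $\mathrm{KL}_*=5b^2/8$.

Let $\tilde X\sim\Pi_{\theta^*}(\cdot\mid W,Y)$, with $(W,Y)$ drawn from the truth. By Theorem 3 and Proposition 3 of Chen et al., when $c/m\to0$ their estimator converges in probability to the minimizer of the MMD risk under the law of $(\tilde X,Y)$, provided that this minimizer is unique and interior.

The true law of $(W,Y)$ is its working law at $\theta^*$, shifted by $(b,b/2)$. Hence $(\tilde X,Y)$ has the working law of $(X,Y)$ at $\theta^*$, shifted by $(b/2,b/2)$. It satisfies the regression model exactly with $\theta=b/2$, so their estimator converges to $b/2$. As $R(0)=0$, its excess risk converges to

$$
R(b/2)\asymp b\asymp\sqrt{1-e^{-\mathrm{KL}_*}}.
$$

On the same data, Theorem 2(a) with $D=2$ gives

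$$
\mathcal E\le4\sqrt2\,(1-4/\ell^2)^{-1/4}\,n^{-1/2}\qquad\text{for every }n.
$$

## 5 Discussion

The sources of misspecification that are added together in $\mathrm{KL}_*$ have different costs. Under classical ME, a wrong regression function, outcome noise or covariate law can slow convergence but does not prevent it. A wrong error law costs as much, in the worst case, as the same amount of adversarial contamination.

The lower bound in Theorem 3 is a worst case over a smoothness class, and a particular model may admit a faster rate. For Berkson ME we assume a known design law and do not prove matching finite-sample lower bounds. Our results concern global minimizers and their risk. We have not studied the numerical optimization of (2) or the coverage of the corrected bootstrap.

# Supplementary Material

## A Algorithm

1. Choose a threshold $\lambda$ and form $(h,r)$ as in Appendix B.4. For Berkson ME, choose $(u,b)$ and use Appendix B.6.
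2. Compute $\tilde\theta$ as in Proposition 1 and draw the pseudo-samples.
3. For each bootstrap replicate, draw $\hat P$ and return a minimizer of (2).

## B Proofs

### B.1 The seminorm

**Lemma 1.**

*(a) $\|f(z)-f(z')\|_\Theta\le2[f]$, and $\|(P-Q)f\|_\Theta\le2[f]\,\mathrm{TV}(P,Q)$.*

*(b) If $f_\theta=U_\theta u$ for operators of norm at most $\Lambda$, then $[f]\le\Lambda\|u\|_\infty$.*

*(c) $[f]\le C\sqrt p\,|f|_*$ for an absolute constant $C$.*

*(d) The union of $J$ families of seminorm at most $1$ has seminorm at most $1+\sqrt{2\log J}$.*

*Proof.* For (a), apply (4) to a single variable uniform on $\{z,z'\}$, and then use a maximal coupling of $P$ and $Q$. For (b), take out the operator and compute the second moment of the Hilbert-valued sum.

For (c), normalize $\sum a_i^2=1$ and let $V_\theta$ be the sum in (4). By (b), $\|V_\theta-V_{\theta'}\|$ has mean at most $|f|_*|\theta-\theta'|$. Changing $Z_i$ changes it by at most $2|a_i|\,|f|_*|\theta-\theta'|$. McDiarmid's inequality gives

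$$
\Pr\{\|V_\theta-V_{\theta'}\|>(1+s)|f|_*|\theta-\theta'|\}\le e^{-s^2/2}.
$$

The set $\Theta$ has $2^{-j}$-nets of size at most $(3\cdot2^j)^p$. Chaining along these nets gives

$$
\mathbb E\sup_\theta\|V_\theta\|\le C|f|_*\sum_{j\ge0}2^{-j}\sqrt{p(j+1)}.
$$

For (d), use the same normalization. By (a) and McDiarmid's inequality, each of the $J$ suprema is sub-Gaussian about its mean with variance proxy $1$. Each mean is at most $1$. The usual bound on the expected maximum finishes the proof. ∎

### B.2 Proof of Theorem 1

Since $\hat\theta$ minimizes $\hat R$, we have $R(\hat\theta)-\inf R\le2\sup_\theta|\hat R-R|$. Also,

$$
\sup_\theta|\hat R-R|\le\|(P_n-P_n^0)h\|_\Theta+\|(P_n^0-P^0)h\|_\Theta+\rho+\|(\hat P-P^0)r\|_\Theta . \tag{8}
$$

The first term is at most $2\varepsilon[h]$ by Lemma 1(a). The second has mean at most $[h]/\sqrt n$ by (4). This proves (6).

By Sethuraman (1994), given the data and the pseudo-samples, $P_i=\sum_l\pi_{il}\delta_{Z_{il}}$. The atoms are independent draws from the base measures. The weights are independent of the atoms, with $\sum_l\pi_{il}=1$ and $\mathbb E\sum_l\pi_{il}^2=(c+m+1)^{-1}$.

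Condition on the weights and apply (4), which extends to these series by bounded convergence. Jensen's inequality then gives, for every family $f$,

$$
\mathbb E\Big\|\Big(\hat P-\frac{cP^{\rm prior}+mP^{\rm pseudo}}{c+m}\Big)f\Big\|_\Theta\le\frac{[f]}{\sqrt{n(c+m+1)}}. \tag{9}
$$

Using (9) with $f=r$ in (8) proves (5).

Under classical ME and (3), $P^0(\psi-h-r)$ is the difference between the means of $h(X+N,Y)$ for $N\sim F_N$ and for $N\sim F_N^0$. Hence $\rho\le2\eta[h]$, which gives the last claim. ∎

### B.3 Proof of Proposition 1

Fix $\bar\theta\in\Theta$. Put $\bar\Delta=\mathrm{TV}(P^0,P^{\bar\theta})$ and $s=n^{-1/2}+2\varepsilon+2\bar\Delta$. By B1 and the definition of $\tilde\theta$,

$$
|\tilde\theta-\bar\theta|\le2L_0\,\mathrm{MMD}_k(P_n,P^{\bar\theta}_{WY})\le2L_0\{2\varepsilon+\mathrm{MMD}_k(P_n^0,P^0_{WY})+2\bar\Delta\}.
$$

Therefore $(\mathbb E|\tilde\theta-\bar\theta|^2)^{1/2}\le2L_0s$.

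Couple the clean sample with an i.i.d. sample $\bar O_i=(\bar W_i,\bar Y_i)$ from $P^{\bar\theta}_{WY}$, so that $\Pr(O_i^0\ne\bar O_i)\le\bar\Delta$. Define

$$
Q=\frac1n\sum_i\Pi_{\tilde\theta}(\cdot\mid O_i)\otimes\delta_{Y_i},\qquad
\bar Q=\frac1n\sum_i\Pi_{\bar\theta}(\cdot\mid\bar O_i)\otimes\delta_{\bar Y_i}.
$$

By B2,

$$
\mathrm{TV}(Q,\bar Q)\le\frac1n\sum_i\mathbf 1\{O_i\ne\bar O_i\}+|\tilde\theta-\bar\theta|\,\frac1n\sum_iL(\bar O_i).
$$

By Cauchy–Schwarz, this has mean at most $\varepsilon+\bar\Delta+2L_0L_1s$.

Now let $[f]\le1$, and pass from $P^{\rm pseudo}$ to $P^0$ in four steps.

- Conditioning on the data, (4) gives $\mathbb E\|(P^{\rm pseudo}-Q)f\|_\Theta\le(nm)^{-1/2}$.
- Lemma 1(a) gives $\mathbb E\|(Q-\bar Q)f\|_\Theta\le2\varepsilon+2\bar\Delta+4L_0L_1s$.
- The vector $\bar Qf$ is the conditional mean, given $(\bar O_i)$, of an i.i.d. average under $P^{\bar\theta}$. Jensen's inequality gives $\mathbb E\|(\bar Q-P^{\bar\theta})f\|_\Theta\le n^{-1/2}$.
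- Lemma 1(a) gives $\|(P^{\bar\theta}-P^0)f\|_\Theta\le2\bar\Delta$.

The sum is at most $(2+4L_0L_1)s$. Take the infimum over $\bar\theta$, and combine with (9) and $\|(P^{\rm prior}-P^0)f\|_\Theta\le2$. ∎

### B.4 Proof of Theorem 2

*Part (a).* Use the feature map $\varphi_X(x)=e^{i\xi\cdot x}\in L^2(S)$. Extend $C_\theta$ complex-linearly, and by zero on the orthogonal complement of the span of the features. This does not increase its norm. Note that $\Gamma_\theta=(\mathrm{Id}\otimes C_\theta)(\varphi_X\otimes\varphi_X)$.

Let $A=\{\xi:\lambda|\hat F_N(\xi)|\ge1\}$. Put $u(w,\xi)=e^{i\xi\cdot w}/\hat F_N(\xi)$ for $\xi\in A$, and $u(w,\xi)=0$ otherwise. Let $u_1(w)\in L^2(S)$ be $\xi\mapsto u(w,\xi)$, and let $u_2(w)\in L^2(S\otimes S)$ be $(\xi,\xi')\mapsto u(w,\xi+\xi')$. Set

$$
h_\theta(w,y)=u_1(w)\otimes\varphi_Y(y)-(\mathrm{Id}\otimes C_\theta)u_2(w).
$$

Define $r_\theta(x,y)$ by the same formula, with $e^{i\xi\cdot x}\mathbf 1_{A^c}(\xi)$ in place of $u$. Since

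$$
\int u(x+z,\xi)\,F_N(dz)=e^{i\xi\cdot x}\mathbf 1_A(\xi),
$$

identity (3) holds. By Lemma 1(b), $t[h]+D[r]\le I'(S)+\Lambda I'(S*S)$, where

$$
I'(S')=\Big(\int_A\frac{t^2}{|\hat F_N|^2}\,dS'\Big)^{1/2}+D\,S'(A^c)^{1/2}\le\sqrt2\,I(S').
$$

Theorem 1 completes the proof of (a).

Part (b) needs a lemma.

**Lemma 2.** *For Gaussian kernels, $\|g\|_v\le M$ implies $\|\psi\|_v\le M'$, where $M'$ depends only on $d$, $v$, $M$ and the bandwidths.*

*Proof.* The norm $|\cdot|_*$ is submultiplicative for products and tensor products. Band limits add under these operations, and $v$ is submultiplicative. Hence $\|\cdot\|_v$ is submultiplicative. It is also countably subadditive.

Split $\varphi_X(x)=e^{i\xi\cdot x}$ over the shells $j-1\le|\xi|_\infty<j$. The $j$th piece is $j$-band-limited and has norm at most $S(|\xi|_\infty\ge j-1)^{1/2}$. As $S$ is Gaussian and $v(j)\le v(1)^j$, we get $\|\varphi_X\|_v<\infty$. Also $\|\varphi_Y\|_v\le1$, because $\varphi_Y$ does not depend on $x$ or $\theta$.

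Let $S_Y=\mathcal N(0,\ell_Y^{-2})$ be the spectral measure of $k_Y$. In $L^2(S_Y)$,

$$
\mu_\theta(x)=e^{i\zeta g(x,\theta)}\hat F_E(\zeta)=\sum_{l\ge0}g(x,\theta)^l\,\frac{(i\zeta)^l\hat F_E(\zeta)}{l!}.
$$

The $l$th coefficient has norm at most $(\sqrt2/\ell_Y)^l/\sqrt{l!}$. Thus

$$
\|\mu\|_v\le\sum_l\frac{(\sqrt2M/\ell_Y)^l}{\sqrt{l!}}<\infty .
$$

Finally, $\psi=\varphi_X\otimes(\varphi_Y-\mu)$. ∎

*Part (b).* We first claim that every $T$-band-limited $f$ satisfies

$$
\iint f(x+z+z')\,F_N(dz)\,L_T(dz')=f(x). \tag{10}
$$

For $T=0$, the function $f$ is constant and the claim is clear. For $T>0$ and $0<s<1$, the function $f(s\,\cdot)$ equals its convolution with a Schwartz function whose transform is supported in $[-T,T]^d$. That Schwartz function satisfies (10), because $\hat F_N\hat L_T=1$ on the cube. Hence so does $f(s\,\cdot)$. Let $s\uparrow1$ and use bounded convergence.

By Lemma 2, write $\psi=\sum_jf^j$ with $\sum_jv(T_j)|f^j|_*\le2M'$. Set

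$$
h_\theta(w,y)=\sum_{j:\,a(T_j)\le\lambda}\int f^j_\theta(w+z,y)\,L_{T_j}(dz),\qquad
r=\sum_{j:\,a(T_j)>\lambda}f^j .
$$

Both series converge absolutely in $|\cdot|_*$, and (10) gives (3). By Lemma 1(c),

$$
t[h]+D[r]\le C\sqrt p\sum_j|f^j|_*\min\{D,ta(T_j)\}\le2C\sqrt p\,M'\,\Omega(D,t).
$$

Apply Theorem 1. ∎

### B.5 Proof of Theorem 3

Proposition 1 gives an accuracy $D\le C(t+\Delta)$ with $C\ge1$. From (7),

$$
\Omega(C(t+\Delta),t)\le C\{t+\Omega(\Delta,t)\}.
$$

The upper bound therefore follows from Theorem 2(b).

For the lower bound we use the two-point method, as in Donoho and Liu (1991) and, for contamination, Chen, Gao and Ren (2018). We construct two covariate laws that differ only at a high frequency. The error hides this difference, while an oscillation of $g$ at the same frequency turns it into a shift of the best intercept.

Fix $T\ge0$ and put

$$
T'=T+T_0,\qquad\omega=(T',\dots,T'),\qquad b=\frac{b_0}{v(T')},\qquad\alpha=c_1\min\{\Delta,ta(T)\}.
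$$

The constant $T_0\ge3$ will be large, and $b_0\le1$ and $c_1\le1/2$ will be small. None of the constants below depends on $T,n,\varepsilon,\eta,\Delta$. Once $T_0$ is large enough for Step 2, the other constants do not depend on $T_0,b_0,c_1$ either.

*Step 1: two band-limited densities.* Let

$$
G(x)=\prod_{i=1}^d\frac1{2\pi}\Big\{\frac{1-\cos x_i}{x_i^2}+\frac{1+\cos x_i}{(x_i+\pi)^2}\Big\}.
$$

Each factor is the average of the Fejér density and one of its translates. So $G$ is a probability density, and $\hat G$ is supported in $[-1,1]^d$. The expression in braces is at least $2(|x_i|+\pi)^{-2}$, and hence $G(x)\asymp\prod_i(1+x_i^2)^{-1}$.

Fix a Schwartz probability density $q$ with $\hat q$ supported in $[-1,1]^d$. Put

$$
\nu(x)=q(x)\sin(\omega\cdot x),\qquad\tilde\nu=\nu*F_N .
$$

The transforms of both functions are supported in $\pm\omega+[-1,1]^d$. Thus

$$
\int\nu=\int\tilde\nu=0,\qquad\nu*G=0,\qquad q*\tilde\nu=0. \tag{11}
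$$

By N and Leibniz's rule, the derivatives of $\hat\nu\hat F_N$ up to order $2d$ are bounded by $C/a(T)$. Their support has volume at most $2^{d+1}$. Applying Fourier inversion to $\prod_i(1-\partial_i^2)(\hat\nu\hat F_N)$ gives

$$
|\tilde\nu|\le C_1G/a(T). \tag{12}
$$

*Step 2: the working model.* Let $P_X$ be the law of $Z\sim G$ rounded to the lattice $(2\pi/T')\mathbb Z^d$. Take $F_E=\mathcal N(0,1)$, $\Theta=[-1,1]$ placed along a coordinate axis of $\mathbb R^p$, and

$$
g(x,\theta)=\theta+b\sin(\omega\cdot x).
$$

For $T_0$ large, the following inequalities hold between densities:

$$
P_X*G\le CG,\qquad P_X*F_N\ge G/C. \tag{13}
$$

The first holds because bounded shifts change $G$ by a bounded factor, and $G*G\le CG$ by comparison with Cauchy densities. For the second, let $B$ be the cube in N and let $B'$ be the concentric cube of half the side. When the rounding error is small, $P_X(w-B)\ge\Pr(Z\in w-B')\gtrsim G(w)$.

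Let $\mu(z)=e^{i\zeta z-\zeta^2/2}\in L^2(S_Y)$ be the embedding of $\mathcal N(z,1)$. Then $\|\mu'(z)\|$ equals a constant $\kappa>0$, and $\mu''$ is bounded. Also $\|\mu(z)-\mu(z')\|\gtrsim|z-z'|$ on $[-1,1]$.

All laws on $\mathbb R^d$ used in this proof belong to one tight family. Since $k_X$ is positive and continuous, any two of their embeddings have inner product bounded below by a positive constant.

The sine vanishes on the lattice, so under $P^\theta$ the response is $\mathcal N(\theta,1)$ and independent of $(X,W)$. Thus B2 holds with $L_1=0$. Moreover,

$$
\mathrm{MMD}_k(P^\theta_{WY},P^{\theta'}_{WY})=\|(P_X*F_N)\varphi_X\|\,\|\mu(\theta)-\mu(\theta')\|\gtrsim|\theta-\theta'|,
$$

which is B1. Finally $\|g\|_v\le2+b_0\le3$. The model belongs to $\mathcal M$ for large $M$.

*Step 3: two truths that cannot be told apart.* Under the truth labelled $\pm$, let $Y\sim\mathcal N(0,1)$ be independent of $(X,W)$, and let

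$$
X\sim Q_\pm=P_X*(U\pm\alpha\nu),\qquad U=(1-\alpha)\delta_0+\alpha q .
$$

These are probability laws because $|\nu|\le q$ and $\int\nu=0$. The true error laws will be within $\eta/2$ of $F_N$. Each truth is then within $\alpha+\eta/2\le\Delta$ of the working law at $\theta=0$.

We claim that, for small $c_1$, the two laws of the observed sample can be brought within total variation $1/2$ of each other. Note that $\alpha/a(T)\le c_1t$. At least one of the following cases occurs.

*Case 1: $t\le3n^{-1/2}$.* Use the error law $F_N$ and no outliers. By (12)–(13), the densities $p_\pm$ of $W$ satisfy

$$
|p_+-p_-|=2\alpha|P_X*\tilde\nu|\le Cc_1t\,G,\qquad p_\pm\ge G/C .
$$

Their $\chi^2$ divergence is at most $Cc_1^2/n$. The claim follows by tensorization.

*Case 2: $t\le6\varepsilon$.* Use the same laws, so that $\mathrm{TV}(p_+,p_-)\le Cc_1t\le\varepsilon/2$. Under $-$ the adversary does nothing. Under $+$ it draws a sample from the $-$ law, maximally coupled with the clean sample at each observation. It substitutes this sample if the two differ in at most $\varepsilon n$ places. By Markov's inequality this happens with probability at least $1/2$, which proves the claim.

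*Case 3: $t\le6\eta$.* Use no outliers, and take the true error laws

$$
F_\pm=V\mp\alpha'\tilde\nu,\qquad V=(1-\eta/2)F_N+(\eta/2)G,\qquad\alpha'=\frac{(1-\eta/2)\alpha}{1-\alpha}.
$$

By (12), $\alpha'|\tilde\nu|\le2C_1c_1tG\le(\eta/2)G$. Thus $F_\pm$ are probability laws within $\eta/2$ of $F_N$. By (11),

$$
\begin{aligned}
Q_+*F_+-Q_-*F_-&=2P_X*(\alpha\,\nu*V-\alpha'\,U*\tilde\nu)\\
&=2\{\alpha(1-\eta/2)-\alpha'(1-\alpha)\}\,P_X*\tilde\nu=0 .
\end{aligned}
$$

The observed laws are identical.

*Step 4: the two risks favour opposite signs.* The risks are

$$
R_\pm(\theta)=\big\|Q_\pm\big[\varphi_X(x)\otimes\{\mu(\theta+b\sin(\omega\cdot x))-\mu(0)\}\big]\big\| .
$$

We show that

$$
R_\pm(\theta)-\inf R_\pm\gtrsim b\alpha\qquad\text{whenever }\pm\theta\ge0. \tag{14}
$$

Under $Q_\pm$ the sine is nonzero with probability at most $\alpha$. Hence, for a constant $c_2>0$,

$$
R_\pm(0)\le\kappa b\alpha,\qquad R_\pm(\theta)\ge c_2|\theta|-\kappa b\alpha .
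$$

This proves (14) for $|\theta|\ge Kb\alpha$, where $K=\max(1,3\kappa/c_2)$.

For smaller $\theta$, put $e_1=(P_X*U)\varphi_X$ and $e_2=\frac12(P_X*q)\varphi_X$. Then $\|e_1\|\le1$ and $\|e_2\|\le1/2$. By tightness, $\langle e_1,e_2\rangle\ge c_3$ for a constant $c_3\in(0,1/2]$.

The sine is periodic with respect to the lattice. So the signed measure $\sin(\omega\cdot x)\,Q_\pm(dx)$ equals

$$
\alpha\,P_X*\big\{\nu\pm\tfrac12q\mp\tfrac12q\cos(2\omega\cdot x)\big\}.
$$

The transforms of $\nu$ and $q\cos(2\omega\cdot x)$ are bounded by one and vanish for $|\xi|_\infty<T_0-1$. With $s_0=S(|\xi|_\infty\ge T_0-1)^{1/2}$, it follows that

$$
\|Q_\pm\varphi_X-e_1\|\le s_0,\qquad\|Q_\pm[\varphi_X\sin(\omega\cdot x)]\mp\alpha e_2\|\le2\alpha s_0 .
$$

Expand $\mu$ to first order at $0$. The remainder has mean norm at most $C(\theta^2+b^2\alpha)$. Therefore, for $|\theta|\le Kb\alpha$,

$$
\big|R_\pm(\theta)-\kappa\|\theta e_1\pm b\alpha e_2\|\big|\le C(b_0+s_0)\,b\alpha. \tag{15}
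$$

If $\pm\theta\ge0$, then $\|\theta e_1\pm b\alpha e_2\|\ge b\alpha\|e_2\|$. At $\theta=\mp c_3b\alpha$, the same norm is at most

$$
b\alpha(\|e_2\|^2-c_3^2)^{1/2}\le b\alpha(\|e_2\|-c_3^2).
$$

Choose $b_0$ small and $T_0$ large, so that the right side of (15) is at most $\kappa c_3^2b\alpha/4$. This proves (14).

*Step 5: conclusion.* By Step 3, every estimator satisfies $\Pr_+(\hat\theta\ge0)+\Pr_-(\hat\theta\le0)\ge1/2$. By (14) and $v(T')\le v(T_0)v(T)$,

$$
\mathcal R\gtrsim b\alpha\gtrsim\frac{\min\{\Delta,ta(T)\}}{v(T)} .
$$

The supremum over $T$ gives $\mathcal R\gtrsim\Omega(\Delta,t)$. Taking $T=0$ gives $\mathcal R\gtrsim\min(\Delta,t)\ge\eta$.

It remains to show that $\mathcal R\gtrsim\max(n^{-1/2},\varepsilon)$. In the same model, take the truths $P^{\pm\theta_1}$, with $\theta_1$ a small multiple of $\max(n^{-1/2},\varepsilon)$. Their risks vanish at $\pm\theta_1$ and are at least a constant times $|\theta\mp\theta_1|$. For one observation, the $\chi^2$ divergence is at most $C\theta_1^2$ and the total variation distance is at most $\theta_1$. The argument of Case 1 or Case 2 gives $\mathcal R\gtrsim\theta_1$. Together these bounds give $\mathcal R\gtrsim t+\Omega(\Delta,t)$. ∎

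### B.6 Proof of Theorem 4

*Part (a).* Write $e_u=e'+e''$, where $e'(x)$ is the projection of $e_u(x)$ onto the ball of radius $b$. Then $\|e''\|=(\|e_u\|-b)_+$. Set

$$
h_\theta(w,y)=u(w)\otimes\varphi_Y(y)-\int\Gamma_\theta(w+z)\,F_N(dz),\qquad r_\theta(x,y)=e'(x)\otimes\varphi_Y(y).
$$

Translation preserves the seminorm, and averaging does not increase it, by Jensen's inequality. So $[h]\le\|u\|_\infty+[\Gamma]$ and $[r]\le b$.

Let $\bar P$ combine the working law of $(W,X)$ with the true law of $Y$ given $X$. Then $\mathrm{TV}(\bar P,P^0)\le\eta$. Under $\bar P$, the two terms involving $\Gamma_\theta$ have equal means. Since $Y$ and $W$ are independent given $X$,

$$
\bar P(\psi_\theta-h_\theta-r_\theta)=\bar P\{e''(X)\otimes\varphi_Y(Y)\}.
$$

Also $\|\psi_\theta-h_\theta-r_\theta\|\le4+\|u\|_\infty$ pointwise. Hence

$$
\rho\le\bar{\mathbb E}\|e''(X)\|+2\eta(4+\|u\|_\infty),
$$

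and (6) gives the result.

*Part (b).* The functions $\bar{\mathbb E}\{u(W)\mid X\}$ form a dense subspace of the Hilbert-valued $L^1$ space of $X$. Otherwise the Hahn–Banach theorem gives a nonzero bounded Hilbert-valued $\chi$ with $\bar{\mathbb E}\langle\chi(X),u(W)\rangle=0$ for all bounded $u$. Then $\bar{\mathbb E}\{\chi(X)\mid W\}=0$, and the real or imaginary part of some coordinate of $\chi$ contradicts bounded completeness.

So $\bar{\mathbb E}\|e_u(X)\|$ can be made arbitrarily small. Fix such a $u$, take $b=0$ and let $t\to0$.

*Part (c).* Take a nonzero $\chi$ with $|\chi|\le1$ and $\bar{\mathbb E}\{\chi(X)\mid W\}=0$. Consider the truths

$$
Y\mid X=x\ \sim\ \frac{1\pm\chi(x)}2\,\mathcal N(1,1)+\frac{1\mp\chi(x)}2\,\mathcal N(-1,1).
$$

They give the same law of $(W,Y)$. Let $g(x,\theta)=\theta\chi(x)$ and $F_E=\mathcal N(0,1)$. Reflection of $y$ shows that $R_-(\theta)=R_+(-\theta)$. Moreover,

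$$
R_+(\theta)=\Big\|\bar{\mathbb E}\Big[\varphi_X(X)\otimes e^{-\zeta^2/2}\{\cos\zeta+i\chi(X)\sin\zeta-e^{i\zeta\theta\chi(X)}\}\Big]\Big\|.
$$

Even and odd functions of $\zeta$ are orthogonal, so

$$
(R_+^2)'(0)=-2\,\|\bar{\mathbb E}\{\chi(X)\varphi_X(X)\}\|^2\int\zeta\sin\zeta\;e^{-\zeta^2}S_Y(d\zeta).
$$

The squared norm is positive because the Gaussian embedding is injective on finite signed measures. The integral is positive because $\mathbb E(Z\sin Z)=s^2e^{-s^2/2}$ for $Z\sim\mathcal N(0,s^2)$.

Thus $R_+(\theta_1)<R_+(-\theta_1)$ for some small $\theta_1>0$. With $\Theta=\{-\theta_1,\theta_1\}$, the two excess risks of any estimator sum to $R_+(-\theta_1)-R_+(\theta_1)$, for every $n$. ∎

### B.7 Proof of Proposition 2

By Lemma 1(a), McDiarmid's inequality and a union bound, with probability at least $1-\alpha$,

$$
\|(P_n-P^0)h^j\|_\Theta+\rho_j\le A_j\tau\qquad\text{for all }j .
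$$

Let $D^0=\max_j\|(\hat P-P^0)r^j\|_\Theta/B_j$ and $e_j=A_j\tau+B_jD^0$. On this event, $\sup_\theta|\hat R_j-R|\le e_j$ for all $j$, and so $\hat D\le D^0$. For every $j$, the definition of $\hat\jmath$ then gives

$$
\sup_\theta|\hat R_{\hat\jmath}-R|\le(A_{\hat\jmath}\tau+B_{\hat\jmath}\hat D)+(A_j\tau+B_j\hat D)+e_j\le3e_j .
$$

Hence $R(\hat\theta)-\inf R$ is at most $6\min_je_j$ on the event, and at most $2$ off it. By Lemma 1(d), $\mathbb ED^0\le(1+\sqrt{2\log J})D$. Taking expectations finishes the proof. ∎

## C Verifying the assumptions

### C.1 Error laws

Let $\|f\|_{(T)}$ be the infimum of the total variation norms of measures whose transform equals $f$ on $[-T,T]^d$. This is a Banach algebra norm. On $[-T,T]$,

$$
\xi=\frac{8T}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi\xi}{2T},
$$

so $\|\xi_i\|_{(T)}\le T$.

For Gaussian errors, the exponential series gives the inversion cost $a(T)=2e^{d\sigma^2T^2/2}$. Condition N follows because $\xi_i^2\ge T^2+2\xi_i-1$ when $\xi_i\ge T+1$. The linear term absorbs the polynomial factors in the derivatives.

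For $\hat F_N=z^{-\beta/2}$ with $z=1+\sigma^2|\xi|^2$, we have $\|z\|_{(T)}\le Z:=1+d\sigma^2T^2$. For $u>0$, the function $e^{-uz}$ is the transform of a subprobability measure. Since $1-e^{-uz}=z\int_0^ue^{-u'z}du'$, we get $\|1-e^{-uz}\|_{(T)}\le\min(2,uZ)$. For $0<s<1$, the identity

$$
z^s=c_s\int_0^\infty(1-e^{-uz})\,u^{-1-s}\,du
$$

then gives $\|z^s\|_{(T)}\le CZ^s$. Multiplying by an integer power of $z$ yields $a(T)=C(1+T)^\beta$. The derivatives of $\hat F_N$ are $O((1+|\xi|)^{-\beta})$. The law is a Gaussian scale mixture, so its density is bounded below on every cube. Thus N holds.

Table 1 follows by maximizing (7). For Gaussian errors, $\log a-\log v$ is convex. The maximum is therefore at $T=0$ or at the point where $ta(T)=\Delta$.

### C.2 The sigmoid model and Assumptions G2, B1 and B2

Let $g(x,\theta)=\theta_1/\{1+e^{-\theta_2(x-\theta_3)}\}$, with parameters in a compact box on which $0<\theta_2\le\bar\theta_2$. An affine change of parameter places the box in the unit ball. Fix $\gamma<\gamma'<\pi/\bar\theta_2$. Both $g$ and $\nabla_\theta g$ are analytic and uniformly bounded on $|\operatorname{Im}x|\le\gamma'$.

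Choose $K$ such that $\hat K$ is smooth, is supported in $[-1,1]$ and has integer translates summing to one. Then $g=\sum_{j\in\mathbb Z}g^j$, where

$$
g^j(x,\theta)=\int g(x-z,\theta)K(z)e^{ijz}\,dz
$$

is $(|j|+1)$-band-limited. Shifting the contour by $i\gamma'\operatorname{sign}(j)$ gives $|g^j|_*\le Ce^{-\gamma'|j|}$. Hence $\|g\|_v<\infty$ for $v(T)=e^{\gamma T}$.

In contrast, G2 fails for every bounded $g$ on $\mathbb R^d$ when the kernels are Gaussian. Along some sequence $|x_j|\to\infty$, the vectors $\mu_\theta(x_j)$ converge to a nonzero limit. But $\varphi_X(x_j)\to0$ weakly by the Riemann–Lebesgue lemma, and so $C_\theta\varphi_X(x_j)\to0$ weakly.

By compactness, B1 holds if the embedding of $P^\theta_{WY}$ is injective on $\Theta$ and is continuously differentiable near $\Theta$ with injective derivative. For Gaussian errors and outcome noise, convex $\Theta$, and bounded $g$ and $\nabla_\theta g$, Appendix C of Chen et al. proves the inequality in B2 with $L(w,y)=C(1+|y|)$. This function has bounded second moments under the working laws.

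### C.3 Two Berkson designs

*Gaussian design and error.* Put $\varkappa=\sigma_W^2/(\sigma_W^2+\sigma^2)$. Under the working law, $W/\varkappa$ given $X=x$ is $\mathcal N(x,\bar\sigma^2I)$. Let $A=\{\xi:te^{\bar\sigma^2|\xi|^2/2}\le D\}$, and take

$$
u(w)=e^{i\xi\cdot w/\varkappa+\bar\sigma^2|\xi|^2/2}\,\mathbf 1_A(\xi),\qquad b=S(A^c)^{1/2}.
$$

Then $\|e_u(x)\|=b$ for every $x$, and

$$
t\|u\|_\infty+bD\le\sqrt2\Big(\int\min\{D^2,t^2e^{\bar\sigma^2|\xi|^2}\}\,dS\Big)^{1/2}\lesssim D^{1-\alpha}t^\alpha
$$

for $\alpha\in[0,1]$ with $\alpha<\ell^2/(2\bar\sigma^2)$.

*Laplace error.* Let $\hat F_N(\xi)=(1+\sigma^2\xi^2)^{-1}$ and $p_X=p_W*F_N$. Then $(1-\sigma^2\partial^2)p_X=p_W$ and $|p_X'|\le p_X/\sigma$. Take

$$
u(w)=e^{i\xi w}\Big\{1+\frac{\sigma^2\xi^2p_X(w)-2i\sigma^2\xi\,p_X'(w)}{p_W(w)}\Big\}.
$$

We have $up_W=(1-\sigma^2\partial^2)(e^{i\xi w}p_X)$, so $(up_W)*F_N=e^{i\xi x}p_X$. This says that $e_u=0$. If $p_X\le Cp_W$, then $u$ is bounded in $L^2(S)$, and Theorem 4(a) with $b=0$ gives $\mathcal E\lesssim t$.
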